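# Limits of message passing with small hidden states: How oversquashing costs depth rather than expressive power

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) compress a growing neighbourhood into a hidden state of fixed size. This compression, called oversquashing, is widely regarded as a limit on what they can compute. We show that the limit disappears when extra layers are allowed, and that the number of extra layers can be exponential.

On graphs of bounded degree with finitely many feature values, every binary MPNN classifier is reproduced exactly with a constant number of bits per node. The constant is independent of the original width, the original depth and the size of the graph. Three bits suffice when the neighbours of each node have distinct features. Three bits therefore match the Bayes-optimal local classifier, to any accuracy, in sparse two-class contextual block models with Gaussian features.

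Conversely, for every prime $p\ge5$ we give a task that is solved by $\ell$ layers with $p$ states per node, but needs more than $2^\ell$ layers with $p-1$ states. This holds on average, for arbitrary update functions, and with node identifiers and randomness. Exponential depth also suffices. Similar lower bounds hold for a scalar graph convolution with square activation over a finite field. Depth and width are thus not interchangeable: one bit of state can be worth exponentially many layers.

## Main

An MPNN classifies a node by repeatedly updating its hidden state from the states of its neighbours [1]. After $\ell$ layers, a state of fixed size depends on a neighbourhood that may be exponentially large in $\ell$. Alon and Yahav [2] named the resulting loss of information *oversquashing*.

Earlier work studies this loss in three ways. The first bounds the Jacobian of the network in terms of graph structure [3, 4]. Rubin, Loomba and Jones [5] connect such sensitivities to higher-order homophily and to the signal-to-noise ratio (SNR) of the learned representations.

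The second asks what a small state can carry in a single pass over the neighbourhood. Alon and Yahav give a task for which the state must grow exponentially with the radius. Jain et al. [6] prove that bounded messages cannot reach the Bayes threshold for reconstruction on trees. Aamand et al. [7] simulate the Weisfeiler–Leman test round by round with $O(\log n)$ bits on $n$-node graphs, and prove logarithmic lower bounds.

The third counts the bits that cross a cut. In this way Loukas [8] bounds the product of depth and width from below. Such arguments remain valid when nodes have unlimited private memory [9].

These approaches suggest different answers to a basic design problem. The single-pass results suggest that a small state loses information for good. The cut bounds suggest that halving the width can be repaired by doubling the depth. We therefore ask:

*What can an MPNN with a small hidden state compute, and how many layers does the small state cost?*

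Neither suggestion is correct in general. Our contributions are as follows.

1. **Small states lose no expressive power.** At degree $\Delta$, $O(\log\min\{\Delta,\ell\})$ bits per node reproduce any binary $\ell$-layer classifier with finitely many feature values. With locally distinct features, three bits suffice.
2. **Bayes-optimal local classification needs constant memory.** In sparse contextual block models with continuous features, the number of bits depends only on the number of classes.
3. **Depth has a sharp threshold in the number of states.** We give an explicit task that takes $\ell$ layers with $p$ states, and $2^{\Theta(\ell)}$ layers with any number of states from $3$ to $p-1$.
4. **The exponential cost occurs under sum aggregation.** It appears for weight-tied networks on directed trees of bounded degree, and also on undirected trees.

| Work | Quantity studied | Extra layers allowed | Conclusion |
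|---|---|---|---|
| **This paper** | Hidden state | Yes | Constant states suffice; one state fewer can cost $2^\ell$ layers |
| [3, 4, 5] | Jacobian | Yes | Graph structure bounds sensitivity |
| [2] | Hidden state | No | The state must grow exponentially |
| [6] | Message alphabet | No | The Bayes threshold is missed |
| [7] | Message length | No | $O(\log n)$ bits suffice |
| [8, 9] | Bits across a cut | Yes | Depth $\times$ width must be large |

*Table 1: Approaches to oversquashing and their conclusions.*

### Problem setup

We consider finite directed graphs with a feature $X_v\in\mathcal X$ at each node. Messages follow the edges, and an undirected edge counts in both directions.

**Message passing neural networks.** An MPNN of depth $T$ computes

$$H_v^{(0)}=U_{v,0}(X_v),\qquad H_v^{(t)}=U_{v,t}\Big(X_v,\;H_v^{(t-1)},\;\big(H_u^{(t-1)}\big)_{u\to v}\Big),\qquad 1\le t\le T,\tag{1}$$

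and reads a class from $H_v^{(T)}$. The update rules are arbitrary functions. They may depend on the node and may distinguish its in-neighbours, so Eq. (1) covers identifiers, edge features and attention.

**Plain networks.** An MPNN is *plain* if all nodes use the same rule $U_t$, and this rule sees only the multiset of neighbouring states. The standard anonymous architectures are plain. With unrestricted states, plain $\ell$-layer networks compute exactly the functions of the $\ell$-round Weisfeiler–Leman colour [10, 11].

**Size of the hidden state.** A network has *$q$ states* if every $H_v^{(t)}$ lies in a set of size $q$. Width $w$ at $b$-bit precision gives $q=2^{wb}$.

Eq. (1) lets a node re-read its own feature, as with an input skip connection. This only strengthens our lower bounds. Without it, the node must store its feature, which multiplies the state counts in Theorem 1 by $|\mathcal X|$.

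## Results

### First-order sensitivities cannot detect the size of the hidden state

Consider a differentiable isotropic MPNN in the sense of [5], with shift operator $\hat A$, whose message and update functions vanish at zero. Its linearisation at $X=0$ has layers of the form $H\mapsto HW_1+\hat AHW_2$. Each output coordinate therefore linearises to $\sum_{t=0}^{\ell}\hat A^tXc_t$ for some vectors $c_t$.

Horner's rule computes the same function with one coordinate per node and the same depth:

$$H^{(0)}=Xc_\ell,\qquad H^{(t)}=\hat AH^{(t-1)}+Xc_{\ell-t}.$$

For this output, the sensitivities and first-order SNR of [5] are thus those of a network of width one. They measure how the graph attenuates a signal. Measuring the effect of compression requires a nonlinear analysis.

### Three small registers reproduce networks of any width

Define the *multiplicity* of a node as the largest number of its in-neighbours that share one feature value. It is at most the in-degree.

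**Theorem 1 (Small states suffice).** *Let $\mathcal X$ be finite and let $m,\ell\ge1$. Let $f$ be a binary node classifier computed by a plain $\ell$-layer MPNN whose states lie in an arbitrary set.*

*(a) There is a plain MPNN with at most $8m^3$ states that agrees with $f$ at a node $v$ whenever all nodes within $\ell$ hops of $v$ have multiplicity at most $m$. Its state consists of three integers modulo a prime, and it aggregates by summation. If the original network has $Q$ states, the new depth is at most $C^\ell$, where $C$ depends only on $Q$, $m$ and $|\mathcal X|$.*

*(b) There is a plain MPNN with $6\ell+5$ states that agrees with $f$ on every graph whose nodes all have multiplicity at most $m$.*

Part (a) gives $3\log_2\Delta+3$ bits at degree $\Delta$, and three bits when $m=1$. Part (b) gives $\log_2\ell+O(1)$ bits however large the degree bound is. Neither count depends on the size of the graph or on its bottlenecks.

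The small network never stores a summary of its neighbourhood. It recomputes each quantity when it is needed, using registers that already hold other data, and then restores that data.

**Contextual block models.** In the sparse contextual stochastic block model, each of $n$ nodes independently receives one of $k$ classes. Nodes of classes $a$ and $b$ are joined independently with probability $B_{ab}/n$. Features are drawn independently from class-conditional laws on $\mathbb R^d$.

**Corollary 1 (Optimal local classification with constant memory).** *Suppose that the feature laws have no atoms. Let $f$ be any measurable classifier of the rooted $\ell$-hop neighbourhood with its features, and let $\varepsilon>0$. There is a plain MPNN with $8k$ states, independent of $n$, that agrees with $f$ on an expected fraction at least $1-\varepsilon$ of the nodes for all large $n$. For $k=2$, eight states suffice.*

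This applies to the locally Bayes-optimal classifier of Baranwal et al. [12], at every homophily and mean degree.

Similarly, by Theorem 1(a), $8d^3$ states reproduce the Bayes decision for reconstruction on a $d$-ary tree of any height. The failure of bounded messages proved in [6] therefore depends on each node sending its message only once.

### Removing one state can cost exponentially many layers

The construction in Theorem 1(a) uses exponential depth. We now show that exponential depth is unavoidable, even for the smallest possible reduction of the state.

**The inner-product task.** Fix a prime $p\ge5$ and a height $\ell\ge1$, and put $N=2^{\ell+2}p^6$. Take the complete $2N$-ary tree of height $\ell$, with edges directed towards the root. The leaves have independent uniform features in $\mathbb F_p$, and all other nodes have feature $0$.

The *value* $z_v$ of a leaf is its feature. A node with children $u_1,\dots,u_{2N}$ has value

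$$z_v=\sum_{i=1}^N z_{u_{2i-1}}z_{u_{2i}}\in\mathbb F_p.\tag{2}$$

The root has class $1$ if its value lies in $\{0,\dots,(p-1)/2\}$, and class $0$ otherwise. A constant guess has accuracy close to $(p+1)/(2p)$.

**Theorem 2 (A sharp threshold in the number of states).** *In the inner-product task:*

*(a) An MPNN with $p$ states and $\ell$ layers classifies the root without error.*

*(b) Every MPNN with fewer than $p$ states and at most $2^\ell$ layers has accuracy at most*

$$\frac{p+1}{2p}+\exp(-2^\ell).$$

*This holds even if the rules are random and the readout sees the root's whole history of states.*

*(c) An MPNN with $3$ states and at most $C_p^\ell$ layers classifies the root without error, where $C_p$ depends only on $p$.*

For any $b\ge2$, choose a prime $2^b<p<2^{b+1}$. Then $b+1$ bits solve the task in $\ell$ layers, while $b$ bits need $2^{\Theta(\ell)}$ layers.

No argument that uses only the bandwidth of the edges can prove this. If nodes had unlimited private memory and only their messages were restricted to $p-1$ symbols, each value could be sent in two steps, and $2\ell$ layers would suffice. The exponential cost comes from the size of the hidden state itself. To our knowledge, this is the first exponential trade-off between depth and state size for MPNNs.

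### The exponential cost persists for plain networks with sum aggregation

The tree in Theorem 2 has large degree, and Eq. (2) uses a pairing of the children. Neither is needed to separate plain networks.

**Theorem 3 (Exponential cost for plain networks).** *Let $q\ge2$. Take as reference network either*

*(a) the scalar graph convolution*

$$H_v^{(0)}=X_v\in\mathbb F_p,\qquad H_v^{(t)}=\Big(\sum_{u\to v}H_u^{(t-1)}\Big)^2\bmod p,$$

*for any prime $p\ge q^3+q$; or*

*(b) a certain network with $q+1$ states, which applies one fixed function to the sum of one-hot messages at every layer.*

*In each case there is a binary readout with the following property. For every $\ell\ge1$, a plain $q$-state MPNN that reproduces the resulting $\ell$-layer classifier has more than $2^{\ell-1}$ layers.*

*This is true if correctness is required only on directed trees of in-degree at most $\Delta$, where $\Delta=4p$ in (a) and $\Delta$ depends only on $q$ in (b). It is also true if correctness is required only on finite undirected trees.*

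The directed trees in the proof have at most $n=2\Delta^\ell$ nodes. On graphs of this size, the reference network has depth $O(\log n)$ and the smaller network needs depth $n^{\Omega(1)}$.

## Discussion

Our results identify oversquashing as a trade-off between memory and time. Theorem 1 shows that the hidden state need not grow with the receptive field, because distant information can be recomputed. Theorems 2 and 3 show that the cost of this recomputation can multiply at every hop.

This has two consequences for the analysis of MPNNs. First, an impossibility result that blames the fixed size of the hidden state must in general also restrict depth. Second, the product of depth and width does not determine what a network can do. In Theorem 2, one network is exact while another, with an exponentially larger product, does essentially no better than a constant guess.

**Limitations and future work.** Our upper bounds concern expressive power. They use different rules in different layers, and we do not claim that training finds them. Our hard tasks are algebraic, and the depth that small states cost in block models remains unknown.

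Theorem 2 uses directed edges and degree exponential in $\ell$. Theorem 3 is a worst-case statement, and its undirected trees have very large degree. We do not know whether an exponential bound holds on undirected graphs of bounded degree. We also leave open whether an absolute constant number of states suffices in Theorem 1 when $m$ and $\ell$ both grow.

## Methods

### Computing in occupied registers

An *expression* over $\mathbb F_p$ is built from functions $c(X_v)$ of a node's own feature by sums, products and the neighbour sum $(Ag)(v)=\sum_{u\to v}g(u)$. Its *depth* is its nesting depth as a formula.

We evaluate expressions with the register technique of Ben-Or and Cleve [13], in the catalytic form of Buhrman et al. [14]. The multiplication step in Lemma 1 is theirs. Cook and Mertz [15] use this technique for tree evaluation. Our addition is that a neighbour sum can be evaluated in the same way, simultaneously at all nodes of a graph with cycles. Theorem 1(b) combines Barrington's commutator argument [16] with a way of counting neighbours that uses six spare states per layer.

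### Splitting time into windows

A *window* is an interval of times, and $H_v^W$ denotes the list $(H_v^{(t)})_{t\in W}$. We extend every network by idle layers, so that states are defined at all times. For discrete random variables, put

$$\operatorname{guess}(z\mid S)=\sum_s\max_c\mathbb P(z=c,\,S=s).$$

Suppose that no window of length $L$ reveals the value of a child. Split a window of length $2L$ into two halves. We can vary the first factor of each product in Eq. (2) without affecting the first half, and the second factor without affecting the second half. The halves then behave like two parties who must compute an inner product with little communication. Hence no window of length $2L$ reveals the value of the parent.

The discrepancy bound for inner products goes back to Chor and Goldreich [17], and we use the Cauchy–Schwarz form of Babai, Nisan and Szegedy [18]. Cutting time into windows is standard in time–space lower bounds [19]. Exponential trade-offs are known for pebble games [20], where values must be stored whole. Polynomial communication–space trade-offs are known for unrestricted protocols [21]. The doubling induction is, as far as we know, new, and it allows arbitrary encodings.

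## Appendix A: Extended theorems

### Simulation with small states

**Lemma 1 (Expressions can be added in place).** *Let every node hold registers $R_1,R_2,R_3\in\mathbb F_p$. Fix an expression $g$ of depth $D$, an index $i$ and a sign. Some sequence of at most $8^D$ plain layers performs $R_i\leftarrow R_i\pm g$ at every node and leaves the other registers unchanged. It does so on every graph and for all initial contents of the registers.*

For the next lemma, take the setting of Theorem 1(b). Call the states of the original network *reference states*, and enlarge them so that they always record the node's feature. Fix sets $\Omega_\ell\subset\dots\subset\Omega_0$ with $|\Omega_j|=5+6(\ell-j)$.

**Lemma 2 (Controlled permutations).** *Let $\varphi$ be a predicate of the reference state at layer $j$, and let $\rho$ be a $3$-cycle of $\Omega_j$. There is a sequence of plain layers with states in $\Omega_0$ that, started with all nodes in $\Omega_j$, applies $\rho$ at the nodes satisfying $\varphi$ and leaves the other nodes unchanged.*

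**Interpretation.** Both procedures tolerate unknown data in the state. Nested calls can therefore share the same memory.

### Lower bounds from windows

In the inner-product task, fix a deterministic MPNN with $q<p$ states, and put $\eta=\exp(-2^\ell p^2)$. At an internal node $v$, the children's states at time $t$ determine a map $\psi_t:[q]\to[q]$ with $H_v^{(t+1)}=\psi_t(H_v^{(t)})$.

**Lemma 3 (Short windows do not determine the value).** *Let $v$ have height $j$, and let $W$ be a window of length $2^j$. Then*

$$\operatorname{guess}(z_v\mid H_v^W)\le1-\frac1{2p}.\tag{3}$$

*If $j\ge1$ and $\Psi=(\psi_t)_{t\in W}$, then also*

$$\mathbb E\max_c\Big|\mathbb P(z_v=c\mid\Psi)-\frac1p\Big|\le\eta.\tag{4}$$

For the last lemma, fix a $q$-state network on directed trees that is plain except that its rules may depend on the height of a node. Two multisets of rooted trees are *$W$-equivalent* if their roots have the same multiset of states at each time in $W$.

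Given $\mu:[M]^2\to[q]$ and $\nu:[q]\times[M]\to[q]$, let $B(\mu,\nu)$ be the following simple bipartite graph on two copies of $[M]\times[q]$. For each $(x,y)\in[M]^2$, one edge joins the left vertex $(y,\mu(x,y))$ to the right vertex $(x,\nu(\mu(x,y),y))$.

**Lemma 4 (Cycles give equivalent multisets).** *Let $W$ have halves $W_1,W_2$. Let $\tau(x,y)$, for $x,y\in[M]$, be trees with the same height and root feature. Suppose that the multiset of states of the root's children is independent of $x$ at each time in $W_1$, and independent of $y$ at each time in $W_2$. Then there are $\mu,\nu$ such that, for every cycle of $B(\mu,\nu)$, the trees on its odd edges and the trees on its even edges form $W$-equivalent multisets.*

**Interpretation.** Lemma 3 hides the value of a single node. Lemma 4 only hides values within a multiset of siblings. This is enough against plain networks, and it keeps the degree bounded.

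## Appendix B: Proofs

### Proof of Lemma 1

We induct on $D$. A function of the feature is added in one layer, and a sum takes two recursive calls. Let $\{i,j,k\}=\{1,2,3\}$.

To add $Ag$ to $R_i$, perform

$$R_i\mathrel{-}=AR_j;\qquad R_j\mathrel{+}=g;\qquad R_i\mathrel{+}=AR_j;\qquad R_j\mathrel{-}=g.$$

To add $gg'$ to $R_i$, perform

$$R_i\mathrel{+}=R_jR_k;\quad R_j\mathrel{+}=g;\quad R_i\mathrel{-}=R_jR_k;\quad R_k\mathrel{+}=g';$$
$$R_i\mathrel{+}=R_jR_k;\quad R_j\mathrel{-}=g;\quad R_i\mathrel{-}=R_jR_k;\quad R_k\mathrel{-}=g'.$$

If $R_j,R_k$ initially hold $r,s$, the net change of $R_i$ is

$$rs-(r+g)s+(r+g)(s+g')-r(s+g')=gg'.$$

Both procedures restore $R_j$ and $R_k$. To subtract, reverse the signs of the updates of $R_i$. Each case uses at most four recursive calls and four further layers, and $4\cdot8^{D-1}+4\le8^D$. ∎

### Proof of Lemma 2

For $j=0$, the predicate depends only on $X_v$, so one layer suffices.

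Let $j\ge1$. Choose a five-element set $D\subseteq\Omega_j$ containing the support of $\rho$. Partition $\Omega_j$ into *blocks*: the set $D$ and the remaining singletons.

Let $a$ be a reference state at layer $j-1$ and let $E$ be a block. Write $n_{a,E}(v)$ for the number of in-neighbours of $v$ whose reference state is $a$ and whose current state lies in $E$. Permuting $D$ at any set of nodes leaves these numbers unchanged.

Call a test *available* if every $3$-cycle of $D$ can be applied exactly at the nodes that pass it. By induction, the test "the reference state of $v$ at layer $j-1$ is $a$" is available.

We show that the test $n_{a,E}(v)=r$ is available too. The six states of $F=\Omega_{j-1}\setminus\Omega_j$ are unoccupied. Choose distinct states $*$ and $s'$, for $s\in E$, in $F$.

1. For each $s\in E$, use the induction hypothesis to apply the cycle $s\to s'\to *\to s$ at the nodes with reference state $a$. This only moves $s$ to $s'$. Now $n_{a,E}(v)$ is the number of in-neighbours of $v$ whose state lies in $F$.
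2. In one layer, apply the desired $3$-cycle of $D$ at the nodes where this number is $r$. If $E=D$, let it act on the primed copies in the same way.
3. Apply the inverses of the controlled cycles from step 1. After step 2, no node with reference state $a$ occupies an unprimed state of $E$, so this only removes the primes.

The number of in-neighbours with reference state $a$ is $\sum_En_{a,E}(v)$. Only finitely many reference states and counts occur, since $\mathcal X$ is finite and the in-degree is at most $m|\mathcal X|$. Hence $\varphi$ is a finite Boolean combination of the tests above, whose outcomes are unaffected by permutations of $D$.

It remains to check that availability is preserved by Boolean operations. For a negation, apply the inverse cycle where the test holds, and then apply the cycle everywhere.

For a conjunction, write the desired cycle as a commutator $\sigma\tau\sigma^{-1}\tau^{-1}$ of $3$-cycles of $D$. This is possible because the commutator of $(1\,2\,3)$ and $(3\,4\,5)$ is a $3$-cycle. Control $\sigma^{\pm1}$ by the first test and $\tau^{\pm1}$ by the second. The result is the identity unless both tests hold. ∎

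### Proof of Theorem 1

*(a)* Choose a prime $p$ with $m<p\le2m$. Enlarge the reference states to record the feature. At a node of multiplicity at most $m$, each reference state then occurs at most $m$ times among the in-neighbours.

Write the update as $U_t(a,r)$, where $a$ is the node's reference state and $r$ is the vector of neighbour counts. Let $S_0$ be the finite set of initial states. Let $S_t$ be the finite set of values $U_t(a,r)$ with $a\in S_{t-1}$ and $r\in\{0,\dots,m\}^{S_{t-1}}$.

Define $g_{0,c}(v)=\mathbf 1\{H_v^{(0)}=c\}$, which is a function of the feature. For $c\in S_t$, define the expression

$$g_{t,c}=\sum_{(a,r):\,U_t(a,r)=c}\;g_{t-1,a}\prod_{b\in S_{t-1}}\Big(1-\big(Ag_{t-1,b}-r_b\big)^{p-1}\Big).$$

By Fermat's little theorem, each factor of the product tests equality modulo $p$. Counts in $\{0,\dots,m\}$ are determined by their residues. By induction on $t$, therefore, $g_{t,c}(u)=\mathbf 1\{H_u^{(t)}=c\}$ at every node $u$ within $\ell-t$ hops of $v$.

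Start from zero registers and apply Lemma 1 to the sum of $g_{\ell,c}$ over the accepting states $c$. This computes $f(v)$ with $p^3\le8m^3$ states.

If the original network has $Q$ states, then $|S_t|\le Q|\mathcal X|$. Each reference layer then increases the depth of the expression by an amount bounded in terms of $Q$, $m$ and $|\mathcal X|$. This gives the bound $C^\ell$.

*(b)* Start every node at the same state of $\Omega_\ell$. Apply Lemma 2 with $j=\ell$, $\varphi=f$, and a $3$-cycle that moves this state. The final state reveals $f$, and $|\Omega_0|=6\ell+5$. ∎

### Proof of Corollary 1

By the standard branching-process coupling, the $\ell$-hop neighbourhood of a node, with its features, converges in total variation to the first $\ell$ generations of a multi-type Poisson tree.

Quantise the features by an increasing sequence of finite partitions that generates the Borel sets of $\mathbb R^d$. By martingale convergence, $f$ agrees with a function $f'$ of the quantised tree with probability tending to one. The tree is finite and the feature laws have no atoms, so its quantised features are also distinct with probability tending to one. Fix a partition for which both events hold with probability at least $1-\varepsilon/2$.

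Consider the plain $\ell$-layer network that stores its previous state together with the multiset of neighbouring states. When the neighbourhood is a tree with distinct quantised features, the final state determines that tree, by deleting backtracking branches. So $f'$ is a readout of this network.

Apply Theorem 1(a) with $m=1$. For $k>2$, compute the class indicators in turn, clearing the three registers between them and recording the result in a further $k$-valued register. ∎

### Proof of Lemma 3

We induct on $j$. For $j=0$, the value is uniform and $H_v^W$ takes at most $q$ values. The guessing probability is at most $q/p\le1-1/p$.

Let $j\ge1$, and split $W$ into halves $W_1,W_2$. Write $x_i=z_{u_{2i-1}}$ and $y_i=z_{u_{2i}}$. Let $\xi$ collect the leaf features below the odd children, and $\zeta$ those below the even children. Put

$$Z=\Big(H_{u_{2i-1}}^{W_1},\;H_{u_{2i}}^{W_2}\Big)_{i\le N}.$$

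Each component of $Z$ depends on a single subtree. Hence the $2N$ subtrees remain independent given $Z$.

Given $Z$, the maps $\psi_t$ with $t\in W_1$ depend only on $\zeta$, and those with $t\in W_2$ depend only on $\xi$. For each possible value $\psi$ of $\Psi$, we therefore have

$$\mathbf 1\{\Psi=\psi\}=f(\xi)\,g(\zeta)$$

for indicator functions $f,g$ that may depend on $Z$ and $\psi$.

Let $e(s)=\exp(2\pi\mathrm i s/p)$. Let $(\xi',\zeta')$ be a conditionally independent copy of $(\xi,\zeta)$ given $Z$, and put $\delta_i=(x_i-x_i')(y_i-y_i')$. For $a\in\mathbb F_p\setminus\{0\}$, Cauchy–Schwarz in $\zeta$ and then in $(\xi,\xi')$ gives

$$\Big|\mathbb E\big[e(az_v)f(\xi)g(\zeta)\mid Z\big]\Big|^4\le\mathbb E\Big[e\Big(a\sum_i\delta_i\Big)\;\Big|\;Z\Big]=:\Gamma_a(Z).\tag{5}$$

The probability that two conditionally independent copies coincide is at most the guessing probability. By Eq. (3) for the children, each of the independent events $x_i\ne x_i'$ and $y_i\ne y_i'$ has probability at least $1/(2p)$. Since $p$ is prime,

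$$\mathbb P(a\delta_i\ne0)\ge\frac1{4p^2}.$$

The number $\mathbb E\,e(a\delta_i)$ is real and nonnegative. Indeed, conditioning on $Z,x_i,x_i'$ turns it into an average of squared moduli. Also $1-\cos(2\pi s/p)\ge8/p^2$ for $s\ne0$ in $\mathbb F_p$. Hence

$$0\le\mathbb E\,e(a\delta_i)\le1-\frac{2}{p^4}.$$

The $\delta_i$ are independent, so Jensen's inequality yields

$$\mathbb E\big[\Gamma_a(Z)^{1/4}\big]\le\Big(1-\frac2{p^4}\Big)^{N/4}\le\exp\Big(-\frac N{2p^4}\Big)=\eta^2.\tag{6}$$

By Fourier inversion and Eq. (5), for every $c$ and $\psi$,

$$\Big|\mathbb P(z_v=c,\Psi=\psi\mid Z)-\frac1p\,\mathbb P(\Psi=\psi\mid Z)\Big|\le\frac1p\sum_{a\ne0}\Gamma_a(Z)^{1/4}.$$

Average over $Z$ using Eq. (6), maximise over $c$, and sum over $\psi$. There are at most $(q^q)^{2^\ell}\le1/\eta$ values of $\psi$, so we obtain Eq. (4).

Finally, $H_v^W$ is determined by $\Psi$ and the state of $v$ at the first time in $W$. Revealing a $q$-valued variable multiplies a guessing probability by at most $q$. Since $\eta\le1/(2p^2)$,

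$$\operatorname{guess}(z_v\mid H_v^W)\le q\Big(\frac1p+\eta\Big)\le1-\frac1p+p\eta\le1-\frac1{2p}.\qquad∎$$

### Proof of Theorem 2

*(a)* The leaves start in the state given by their feature. At layer $t$, the nodes of height $t$ evaluate Eq. (2).

*(b)* By averaging, we may assume that the rules are deterministic. Apply Eq. (4) at the root with $W=\{0,\dots,2^\ell-1\}$. The root's initial state is constant, so its history up to time $2^\ell$ is a function of $\Psi$. Each class contains at most $(p+1)/2$ values. The accuracy is therefore at most $(p+1)/(2p)+p\eta$, and $p\eta\le\exp(-2^\ell)$.

*(c)* Call the three states *yes*, *alive* and *dead*. Suppose a set $S_v\subseteq\mathbb F_p$ is given for each node of height $j$. We construct a procedure that changes only nodes of height at most $j$, and ends with $v$ in state *yes* exactly when $z_v\in S_v$. Its length $L_j$ does not depend on the sets. For leaves, $L_0=1$.

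For $j\ge1$, we have $z_v=\sum_{\alpha,\beta}\alpha\beta\,n_{\alpha\beta}$, where $n_{\alpha\beta}$ counts, modulo $p$, the pairs of children with values $(\alpha,\beta)$. First set all nodes of height $j$ to *dead*. Then, for each candidate table $c\in\mathbb F_p^{p\times p}$, do the following.

1. A *dead* node $v$ becomes *alive* if $\sum_{\alpha,\beta}\alpha\beta\,c_{\alpha\beta}\in S_v$.
2. For each $(\alpha,\beta)$, run the procedure at height $j-1$ with the set $\{\alpha\}$ at odd children and $\{\beta\}$ at even children. In one further layer, each *alive* node of height $j$ reads $n_{\alpha\beta}$ and becomes *dead* if it differs from $c_{\alpha\beta}$.
3. Each node of height $j$ that is still *alive* becomes *yes*.

Exactly one candidate is the true table, so the procedure is correct. Its length satisfies $L_j\le1+p^{p^2}\big(2+p^2(L_{j-1}+1)\big)$, which gives $L_\ell\le C_p^\ell$. ∎

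### Proof of Lemma 4

Let $\mu(x,y)$ be the state of the root of $\tau(x,y)$ at the first time in $W_1$. The pair $(\mu(x,y),y)$ determines the root's states throughout $W_1$. It also determines the state at the first time in $W_2$, which we call $\nu(\mu(x,y),y)$. Define $\nu$ arbitrarily elsewhere. This state, together with $x$, determines the root's states throughout $W_2$.

Every vertex of a cycle meets one odd and one even edge of that cycle. The left vertices thus match odd edges with even edges whose trees have identical root states on $W_1$. The right vertices do the same on $W_2$. ∎

### Proof of Theorem 3

In both cases, the reference network starts from the features. At each layer it applies a function $\Phi$ to the histogram of neighbouring states, and $\Phi$ depends only on that histogram modulo some integer $P$.

A *$j$-tree* is a tree directed towards its root, with in-degree at most $\Delta$ and all leaves at depth $j$. Its leaves have arbitrary features, and its internal nodes have one fixed feature. Its *value* is the reference state of its root at layer $j$.

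We first prove the bound on $\ell$-trees, allowing the rules of the $q$-state network to depend on height.

**Case (a).** Here $P=p$, and the readout tests whether the value is zero. We prove by induction:

> For every window $W$ of length $2^j$, there are two $W$-equivalent multisets, each containing two $j$-trees, whose values have different sums.

For $j=0$, two features $a\ne a'$ give the same state at the single time in $W$, because $p>q$. Take two copies of each. The sums differ because $p$ is odd.

For $j\ge1$, take multisets $F,F'$ for the first half of $W$ and $G,G'$ for the second half. Let $\alpha,\beta\ne0$ be the respective differences of their sums. For $x,y\in[p]$, let $\tau(x,y)$ have the multiset of children

$$xF+(p-x)F'+yG+(p-y)G'.$$

Its root has in-degree $4p$ and value $(\alpha x+\beta y)^2$. Lemma 4 applies with $M=p$.

The graph $B(\mu,\nu)$ has $pq$ vertices on each side and mean degree $p/q$. If it had no $4$-cycle, any two right vertices would have at most one common neighbour. By convexity this would give

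$$\frac pq\Big(\frac pq-1\Big)\le pq-1,$$

which contradicts $p\ge q^3+q$.

A $4$-cycle has edges $(x,y),(x',y),(x',y'),(x,y')$ with $x\ne x'$ and $y\ne y'$. By Lemma 4, the multisets $\{\tau(x,y),\tau(x',y')\}$ and $\{\tau(x',y),\tau(x,y')\}$ are $W$-equivalent. Their sums differ by

$$2\alpha\beta(x-x')(y-y')\ne0.$$

This completes the induction.

**Case (b).** We first choose an array $\Gamma:[M]^2\to[q+1]$, viewed as a colouring of the edges of $B(\mu,\nu)$. Call a cycle *balanced* if its odd and even edges carry the same multiset of colours.

If every cycle of $B(\mu,\nu)$ is balanced, then $\Gamma$ is determined by its values on a spanning forest. The number of arrays with this property for some $\mu,\nu$ is therefore at most

$$q^{M^2+qM}(q+1)^{2qM}.$$

For large $M$ this is less than $(q+1)^{M^2}$. Fix such an $M$, and an array $\Gamma$ for which every $B(\mu,\nu)$ has an unbalanced cycle. In particular, $\Gamma$ is not constant.

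We now define $\Phi$. Consider the finitely many pairs $d,d'$ of nonzero vectors in $\mathbb Z^{q+1}$ with entries of absolute value at most $M^2$. For each pair, the points $xd+M^3yd'$, with $x,y\in[M]$, are distinct. Choose base points $c(d,d')$ with all coordinates at least $3M^6$, so far apart that the translated sets are disjoint. Put

$$\Phi\big(c(d,d')+xd+M^3yd'\big)=\Gamma(x,y).$$

Also put $\Phi(e_a)=a$ for each unit vector $e_a$, so that every value occurs at every height. Let $\Delta$ bound the coordinate sums of all these points, and let $P=\Delta+1$. Extend $\Phi$ arbitrarily to a function of histograms modulo $P$. The readout tests whether the value equals $\Gamma(1,1)$.

We prove by induction:

> For every window $W$ of length $2^j$, there are two $W$-equivalent multisets, each containing at most $M^2$ $j$-trees, whose histograms of values differ.

For $j=0$, two of the $q+1$ features give the same state. For $j\ge1$, take $F,F'$ and $G,G'$ for the two halves of $W$, with histogram differences $d$ and $d'$. Let $\tau(x,y)$ have children

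$$xF+(M-x)F'+M^3yG+M^3(M-y)G'+E.$$

Here $E$ is a fixed multiset of $(j-1)$-trees, chosen so that the histogram of values equals $c(d,d')+xd+M^3yd'$. It exists because $MF'+M^4G'$ contains at most $2M^6$ trees.

The value of $\tau(x,y)$ is $\Gamma(x,y)$. Apply Lemma 4 and take an unbalanced cycle. Its odd and even edges give the required multisets.

**The depth bound.** In either case, take the two multisets of $(\ell-1)$-trees for the window $\{0,\dots,2^{\ell-1}-1\}$. Use them both as $F,F'$ and as $G,G'$ in the construction of $\tau(x,y)$.

All the resulting roots see the same multisets of states throughout this window. They therefore have the same states up to time $2^{\ell-1}$. Their values are $\alpha^2(x+y)^2$ in (a) and $\Gamma(x,y)$ in (b), so both classes occur among them. Hence a correct network has more than $2^{\ell-1}$ layers.

**Undirected trees.** Let $\mathcal T_j$ be the finite set of isomorphism classes of $j$-trees. We build an infinite undirected tree in which every node has a *type* $\tau\in\mathcal T_j$, for some $0\le j\le\ell$, and carries the root feature of $\tau$. Such a node has the following neighbours.

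- If $j<\ell$, it has $P$ neighbours of each type in $\mathcal T_{j+1}$.
- If $j>0$, it has $P+n_\tau(\sigma)$ neighbours of each type $\sigma\in\mathcal T_{j-1}$. Here $n_\tau(\sigma)$ counts the children of the root of $\tau$ whose subtree is $\sigma$.

All these numbers are positive. The tree can therefore be grown outwards from a root of any type, with each node's predecessor filling one of its prescribed places. By induction on time, the state of a node under a plain network depends only on its type, and not on the type of the chosen root.

The reference network ignores the added neighbours, since they come in multiples of $P$. It therefore gives a node of type $\tau\in\mathcal T_\ell$ the same class as the root of the directed tree $\tau$.

Now run a plain $q$-state network of depth $T$. At time $t$, the added neighbours of a node with type in $\mathcal T_j$ have a multiset of states $E_{j,t}$ that depends only on $j$ and $t$. Hence nodes of type $\tau$ have the same states as the root of the directed tree $\tau$ under the height-dependent rules

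$$U'_{j,t}(x,s,S)=U_t(x,s,S+E_{j,t-1}).$$

Truncating the undirected tree at distance $\max\{T,\ell\}$ from its root changes neither network's output there. If the $q$-state network is correct on all finite undirected trees, then $U'$ is correct on all $\ell$-trees. The directed bound now gives $T>2^{\ell-1}$. ∎
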